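# Condensation on the Founders of Gregarious and Opportunistic Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network formation model of Alaa, Ahuja and van der Schaar, an agent in a tolerant society makes $L$ friends. At each meeting she meets a stranger with probability $\gamma$, and otherwise a friend of one of her friends. The model was proposed as a microfoundation for preferential attachment, with popularity growing sublinearly in time. We show that it can condense instead, at a fixed finite $L$: almost surely, the followers of the finitely many founders have positive lower logarithmic density. For $\gamma=0$ we prove this for every $L\ge45$, both for the original process and for any seed of out-degree $L$. This disproves the predicted growth rate $t^{(L-1)/L}$ in that range. We also prove condensation for every $0<\gamma<1/2$, provided that $L$ is large, agents search one at a time, and any two founders share only a small fraction of their friends. Under analogous conditions, a fully homophilic type with population share $p$ condenses whenever $\gamma<1/(1+p)$.

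## I. Introduction

People find contacts through their contacts, and authors find references in the papers they already cite. Such local search is the standard explanation for preferential attachment, because a person with many followers can be reached in many ways. Alaa, Ahuja and van der Schaar [1] built this explanation into a model of utility-driven agents and asked how popular an agent can become. For fully opportunistic agents who make $L$ friends each, their answer is $t^{(L-1)/L}$ at date $t$. Every agent would then be followed by a vanishing fraction of society.

The search in [1] is recursive: each new friend opens up her own friends as candidates. We show that this can change the answer qualitatively. Three features of a society enter our results.

**1- Gregariousness:** the number $L$ of friends that an agent makes.

**2- Opportunism:** the probability $1-\gamma$ that a meeting is with a friend of a friend.

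**3- Diversity of the founders:** how little the friend lists in the initial network overlap.

### A. Preview of the results

We say that a network *condenses* if a positive fraction of society, on logarithmic average, follows a founder. In every result $L$ stays fixed as the network grows.

**1- Full opportunism.** For $\gamma=0$ and $L\ge45$, a tolerant society condenses from any seed of out-degree $L$. So does the process of [1] itself, with its empty initial network and simultaneous searches. If the founders are diverse and $L$ is large, each agent has on average at most six friends who are not founders.

**2- Partial opportunism.** For $0<\gamma<1/2$, a tolerant society with diverse founders, large $L$ and one search at a time condenses. For a fully homophilic type with population share $p$, the bound $1/2$ becomes $1/(1+p)$.

### B. Related works

Earlier work falls into three groups. The first derives preferential attachment from local search, largely by mean-field arguments [3], [4]. The growth rates in [1] and in its extended version [2] follow this line.

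The second group studies directed trees in which a newcomer picks a uniform vertex and walks $Z$ steps towards the root. Chebolu and Melsted [5] found a transition at parameter $1/2$ for geometric $Z$. Banerjee, Bhamidi and Huang [6] proved, under mild conditions, that the root has linear degree exactly when $\mathbb EZ>1$. These are the closest results to ours, and they explain the value $1/2$. If friend lists never overlapped and $L$ were large, a typical friend would lie a geometric number of steps from a stranger, with mean $(1-\gamma)/\gamma$. In those trees, however, the law of $Z$ is given in advance. Here it depends on how friend lists overlap, and condensation itself creates overlaps. Our proofs must work without knowing how large these are.

The third group treats undirected random friend trees [7]–[9]. They also have hubs of linear degree [8], but these are fed by adjacent leaves, which have no counterpart here.

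We use three classical tools: Katz's weighted path counts [10], the embedding of growth processes in continuous time [11], and a discrete form of Mecke's insertion formula.

## II. Model

### A. Network model

Agents are named by their birth dates, and $[t]=\{1,\dots,t\}$. A link $v\to w$ makes $w$ a *friend* of $v$ and $v$ a *follower* of $w$. We write $N(v)$ for the friends of $v$, and $\deg_v^-(t)$ for her number of followers at date $t$. Distances are measured along directed paths.

The *seed* consists of *founders* $1,\dots,n_0$, each with exactly $L$ friends among the other founders. It is *$\varepsilon$-diverse* if $|N(u)\cap N(v)|\le\varepsilon L$ for all distinct founders $u,v$.

Except in Corollary 1, the society is tolerant (homophily index zero), with common gregariousness $L\ge3$. The utility function of [1] then makes an agent link to everyone she meets until she has $L$ friends.

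### B. The meeting process

Agent $t+1$ chooses friends $x_1,\dots,x_L$ in $[t]$. Put
$$S_k=\{x_1,\dots,x_k\},\qquad B_k=S_k\cup\bigcup_{x\in S_k}N(x),\qquad F_k=B_k\setminus S_k .$$
Thus $F_k$ is her set of friends of friends, and $[t]\setminus B_k$ is her set of strangers. Current friends are excluded from $F_k$, as is explicit in [2].

The first friend is uniform on $[t]$. At step $k$, where $1\le k<L$, the friend $x_{k+1}$ is a uniform stranger with probability $\gamma$, if strangers exist. Otherwise it is uniform on $F_k$. Note that $L-k+1\le|F_k|\le kL$. We write $\mathcal G^t$ for the ordered friend lists of the first $t$ agents.

Here each agent finishes before the next is born. The *original process* of [1] starts from an empty network. At each date, every unfinished agent has one meeting, based on the friend lists of the previous date. She meets a stranger whenever she has no friend of a friend.

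### C. Condensation

The lower logarithmic density of a set $A$ of agents is
$$\underline d(A)=\liminf_{n\to\infty}\frac1{\log n}\sum_{t\in A,\ t\le n}\frac1t .$$

**Definition 1.** *(Condensation)* The network *condenses* if, almost surely, the agents who follow at least one founder form a set with $\underline d>0$. An agent is a *hub* if her own followers form such a set.

A hub $i$ has $\limsup_t\deg_i^-(t)/t>0$. If $i$ is almost surely a hub, Fatou's lemma shows that $\mathbb E\deg_i^-(t)$ is not $o(t)$.

## III. Full opportunism: how popular can a founder become?

**Theorem 1.** *(Gregarious opportunists condense)* Let $\gamma=0$ and $L\ge45$, so that $c_L:=1-e(3+2\sqrt L)/L>0$. For any seed, almost surely,
$$\underline d(\text{agents who follow a founder})\ \ge\ \frac{c_L}{e\log L+2}.$$
If the seed is strongly connected, every founder is almost surely a hub. Both conclusions hold in the original process, with agents $1,\dots,L+1$ as the founders.

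Hence the rate $t^{(L-1)/L}$ in [1, Theorem 4] fails for every $L\ge45$. That rate is correct for two links per agent, where $i$ gains a follower with probability $(1+\deg_i^-(t)/2)/t$. With more links, the search can go beyond the friends of the first friend.

The reason for condensation is that a search which avoids the founders keeps uncovering older agents. Its pool of candidates becomes large, so any particular candidate is rarely chosen. Links to recent agents then fail to reproduce. But every agent must place $L$ links, and the surplus can only end at the founders.

**Theorem 2.** *(Diverse founders take almost every link)* There is $\varepsilon>0$ such that, for $\gamma=0$, all large $L$ and every $\varepsilon$-diverse seed, each agent has in expectation at most six friends who are not founders.

This bound holds for every birth date, with no averaging over time.

## IV. Partial opportunism: do strangers prevent condensation?

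**Theorem 3.** *(Condensation when most meetings are opportunistic)* For every $\gamma\in(0,1/2)$ there are $\varepsilon>0$ and $L_0$ such that the network condenses for every $L\ge L_0$ and every $\varepsilon$-diverse seed. If the seed is also strongly connected, every founder is almost surely a hub.

Most sufficiently large seeds are diverse. If founders choose their friends uniformly and independently, diversity fails with probability at most $n_0^2\big(eL/(\varepsilon(n_0-1))\big)^{\varepsilon L}$. This tends to zero as $L\to\infty$, uniformly over $n_0\ge4L/\varepsilon$.

The proof measures by a single number $\Delta_t$ how much overlapping friend lists slow the search. We do not compute $\Delta_t$. When it is small, a weighted count of paths that avoid the founders contracts. When it is not small, a weighted count of paths that lead to the founders grows faster than the population, for as long as few agents are near the founders. Neither trend can last, and $\Delta_t$ cancels between the two estimates.

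Now consider a fully homophilic society. Types are independent, type $\theta$ has probability $p_\theta>0$, and its members make $L_\theta$ links, all within the type. Each type has its own seed, and agents search one at a time.

**Corollary 1.** *(Condensation of homophilic types)* The followers of the type-$\theta$ founders almost surely have $\underline d>0$ in each of these cases:

- $\gamma=0$ and $L_\theta\ge45$;
- $0<\gamma<1/(1+p_\theta)$, $L_\theta\ge L_0$ and the type's seed is $\varepsilon$-diverse, where $L_0$ and $\varepsilon$ depend on $\gamma$ and $p_\theta$.

A small minority rejects most strangers, so most of its links come from friends of friends. Under these conditions, any positive amount of opportunism is enough for a sufficiently small minority to condense. All proofs are in the appendices.

## V. Discussion and Future Extensions

### A. Network prediction

In the regimes above, a sublinear growth law underestimates the founders' popularity by an unbounded factor. Popularity crossovers are also limited. The total number of links is $O(t)$, so only finitely many agents can permanently overtake a hub, however gregarious their type is.

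### B. Open questions

Theorems 1 and 3 concern logarithmic averages. We do not prove that $\deg_i^-(t)/t$ converges, or that it stays bounded away from zero. We do not expect 45 to be optimal. For $\gamma>0$ we have not treated non-diverse seeds or simultaneous searches. The tree models suggest that $1/2$ is the right threshold for large $L$, but we prove no converse here.

## Appendix A. Proof of Theorem 1

Let $A$ be a set of agents such that $\mathcal G^t$ determines whether $t\in A$. Put $\rho_t=\mathbb P(t+1\in A\mid\mathcal G^t)$ and $f_t=|A\cap[t]|/t$. Almost surely,
$$\sum_{t\in A,\,t\le n}\frac1t=\sum_{t\le n}\frac{\rho_t}t+O(1)=\sum_{t\le n}\frac{f_t}t+O(1).\tag{1}$$
The first equality is the convergence of an $L^2$-bounded martingale. The second is summation by parts.

**Lemma 1.** Let $\gamma<1$, let $R$ be a set of founders, and let $h\ge1$. If the agents within distance $h$ of $R$ almost surely have $\underline d>0$, then so do the followers of $R$.

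*Proof.* Let $h\ge2$, and suppose that $x_1$ is within distance $h$ of $R$. With probability at least $(1-\gamma)^2/(2L^2)$, the search follows a shortest path towards $R$ for two steps, or until it reaches $R$. The newcomer is then within distance $h-1$. By (1), the hypothesis passes from $h$ to $h-1$. ∎

For $a>0$, define the *Katz weight* by $W(v)=0$ for founders and $W(v)=1+a\sum_{w\in N(v)}W(w)$ for other agents. Founders link only to founders, so every agent satisfies
$$\sum_{w\in N(v)}W(w)\le W(v)/a.\tag{2}$$

**Lemma 2.** Let $\gamma=0$, and condition on $\mathcal G^t$ and $x_1$. If $\rho$ is the probability that $S_L$ contains a founder, then
$$\mathbb E\sum_{k=1}^{L-1}\frac1{|F_k|}\le\frac{2+2\sqrt L}L+\rho\log L .$$

*Proof.* Call step $k$ *free* if $S_k$ contains no founder. Since $|F_k|\ge L-k+1$, the other steps contribute at most $\rho\log L$. Let $\tau$ be the expected contribution of the free steps.

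At a free step, each member of $S_k$ has $L$ older friends in $B_k$. So the $L$ oldest members of $B_k$ lie in $F_k$, and $|F_k|\ge L$. Put $Y_k=(L+1-j)_+$ when $x_{k+1}$ is the $j$th oldest member of $B_k$. The conditional mean of $Y_k$ is at least $L^2/(2|F_k|)$. If $x_{k+1}$ is not a founder, at most $j-1$ of her friends are in $B_k$, so $|B_{k+1}|-|B_k|\ge Y_k$.

Consider the free steps with $|F_k|\le u$. They have $L<|B_k|\le u+L$. Their $Y_k$ therefore sum to at most $u$ if the last such step is omitted, and to at most $u+L$ in all. So their expected contribution to $\tau$ is at most $2(u+L)/L^2$. Consequently,
$$L\ge\int_0^\infty\mathbb E\sum_{k\text{ free}}\frac{\mathbf 1\{|F_k|>u\}}{|F_k|}\,du\ge L\tau+\int_L^\infty\Big(\tau-\frac{2(u+L)}{L^2}\Big)_+du=L\tau+\frac{(L\tau-4)_+^2}4 .$$
This gives $L\tau\le2+2\sqrt L$. ∎

*Proof of Theorem 1.* Take $a=1/e$. Put $w(v)=\log W(v)\ge0$ for non-founders and $w(v)=0$ for founders.

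Suppose that $x_1$ is not a founder, and let $X_k=\sum_{x\in S_k}W(x)$. By (2), the conditional mean of $X_{k+1}$ is at most $X_k(1+e/|F_k|)$. Jensen's inequality gives
$$\mathbb E\log X_L\le w(x_1)+e\,\mathbb E\sum_{k<L}1/|F_k| .$$
Also $w(t+1)=\log X_L-1+\log(1+e/X_L)$. The last term is always at most $2$, and it is at most $e/L$ when $S_L$ contains no founder. Lemma 2 yields
$$\mathbb E[w(t+1)\mid\mathcal G^t,x_1]\le w(x_1)-c_L+(e\log L+2)\rho.\tag{3}$$
This also holds when $x_1$ is a founder, since then $w(t+1)=0$ and $\rho=1$.

Every friend lies within distance $L-1$ of $x_1$, so (2) gives
$$w(t+1)\le w(x_1)+2L.\tag{4}$$
The first links form a uniform recursive forest. In it, the depth of agent $t$ has second moment $O(\log^2t)$. Hence $\mathbb E\,w(t)^2=O(\log^2t)$.

Let $\bar w_t$ be the average of $w$ over $[t]$, so that $\bar w_{t+1}-\bar w_t=(w(t+1)-\bar w_t)/(t+1)$. The martingale part of $\bar w_t$ is bounded in $L^2$ and converges. Since $\bar w_t\ge0$, averaging (3) over $x_1$ and summing gives
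$$(e\log L+2)\sum_{t\le n}\rho_t/t\ge c_L\log n-O(1)\quad\text{almost surely},$$
where $\rho_t$ is the conditional probability that $t+1$ follows a founder. Now (1) gives the density bound. For a strongly connected seed, apply Lemma 1 with $R=\{i\}$ and $h=n_0$.

It remains to treat the original process. Agents 1 and 2 link to each other and then to $3,\dots,L+1$. Consider an agent $i\ge3$ who has $k$ friends, where $1\le k<L$. Her first friend already has at least $k+1$ friends, and at most $k$ of them are $i$ or friends of $i$. So $i$ meets no stranger after her first link.

By induction on the date, all friends of $i$ lie in $[\max(i-1,L+1)]$. Thus the first $L+1$ agents form a complete seed. For $t>L$, the final lists $\mathcal G^t$ do not depend on the choices of later agents.

If $t\ge2L$ and $x_1\le t-L$, agent $t+1$ sees only finished lists, and her search is that of Section II. The other case has probability $L/t$, and (4) still holds there. The averaged form of (3) and the proof of Lemma 1 therefore acquire errors $O(1/t)$, which are summable after division by $t$. ∎

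## Appendix B. The search in continuous time, and proof of Theorem 2

Fix $\mathcal G^t$ and $0\le\gamma<1/2$, and put $\beta=\gamma/(1-\gamma)<1$. Independently, give each $x\in[t]$:

- an exponential *clock* $\xi_x$ of mean $L$;
- a Bernoulli($\gamma$) *coin*;
- a uniform *mark* $U_x\in[t]$.

Each link $x\to y$ takes time $\xi_y$. If the coin of $x$ is 1, add a *jump* $x\to U_x$ that takes no time. Choose $x_1$ uniformly. List the first $L$ agents $x_1,x_2,\dots$ in order of their passage times $0=T_1\le T_2\le\cdots$ from $x_1$, with an agent reached by a jump placed directly after its origin. Let $\chi_k$ be the coin of $x_k$, and put $m_k=|F_k|/L$.

If $\chi_k=1$ and $U_{x_k}\notin S_k$, then $x_{k+1}=U_{x_k}$. Otherwise $x_{k+1}$ is uniform on $F_k$, by memorylessness. So, for fixed $L$, every friend list has the same probability as in Section II up to a factor $1+O(1/t)$. The two laws are equal when $\gamma=0$. We write $\mathbb E_t$ for this search, and $\mathbb E_t^x$ when $x_1=x$.

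We can write $T_{k+1}-T_k=I_k\mathcal E_k/m_k$. Here the $\mathcal E_k$ are independent standard exponentials, and $I_k\ge1-\chi_k$ indicates that step $k$ is not a jump. The conditional mean of $I_k$ is $1-\gamma+\gamma k/t$. Define
$$\lambda_k=T_L-T_k,\qquad\langle g\rangle=\frac\beta L\sum_{k=1}^{L-1}\mathbb E_t[(1-\chi_k)g_k].$$

For a configuration $\omega$ with $\chi_k=0$, let $\omega^{k,y}$ be obtained by adding the jump $x_k\to y$. This leaves the first $k$ agents unchanged and can only decrease passage times. The agent $x_k$ is found without inspecting her coin or mark. So for nonnegative $\Phi_k$,
$$\sum_{k<L}\mathbb E_t[\chi_k\Phi_k]=\frac Lt\sum_{y\in[t]}\big\langle\Phi_k(\omega^{k,y})\big\rangle.\tag{5}$$

**Lemma 3.** For $0<r<1$ and $\sigma>0$ there are $\varepsilon$ and $C$ with the following property. For large $L$, any $\varepsilon$-diverse seed, any $\mathcal G^t$ and any $x$, we have $m_k\ge1/2$ for all $k<L$, and $\mathbb E_t^xe^{rT_j}\le Ce^{\sigma j}$ for all $j\le L$.

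*Proof.* Choose $\zeta\in(0,1/4)$ with $r<1-2\zeta$. Choose a large integer $M$, and put $\varepsilon=1/(16M)$.

Suppose that $|B_k|\le ML$. Fewer than $4M$ founders have at least $L/2$ friends in $B_k$, since otherwise inclusion–exclusion gives $|B_k|\ge2ML-8M^2\varepsilon L>ML$. Every non-founder among the $\lfloor(1-\zeta)L\rfloor$ oldest members of $B_k$ has at least $\zeta L$ friends outside $B_k$. So for large $L$, at least $(1-2\zeta)L$ members of $B_k$ have at least $\zeta L$ friends outside it. These members lie in $F_k$.

While $|B_k|\le ML$, we therefore have $m_k\ge1/2$, and increases of at least $\zeta L$ occur at rate at least $1-2\zeta$. The length of this phase is dominated by a sum of $\lceil M/\zeta\rceil$ independent exponentials of that rate. Afterwards $m_k\ge M-1$. Hence $\mathbb E^x_te^{rT_j}\le C(1-r/(M-1))^{-j}$, which suffices for large $M$. ∎

**Lemma 4.** Let $a=s/L$ with $s>0$, and put $\mathcal W_t=\sum_{v\le t}W(v)$. Then
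$$\mathbb E_t\sum_{i\le L}W(x_i)\le\frac{\mathcal W_t}t\Big(\max_x\mathbb E_t^xe^{T_L/s}+L\langle e^{\lambda/s}\rangle\Big).$$

*Proof.* Trace each friend back along her fastest route to the last jump, or to $x_1$ if there is none. Suppose that this jump occurred at step $k$. The friend then ends a path $U_{x_k}\to y_1\to\dots\to y_D$, where $D\ge0$, the $y_i$ are distinct and outside $B_k$, and $\sum_i\xi_{y_i}\le\lambda_k$.

Apply (5). Since $\lambda_k(\omega^{k,y})\le\lambda_k(\omega)$, it suffices to bound the probability of this last inequality in $\omega$.

Condition on the search up to $x_k$, on $\chi_k=0$, and on everything other than $\xi=(\xi_{y_1},\dots,\xi_{y_D})$. Then $\lambda_k$ is a nondecreasing function $\lambda(\xi)$. The density of $\xi$ at $u\ge0$ equals $L^{-D}\mathbb P(\xi\ge u)$, where the inequality is coordinatewise. Therefore
$$\mathbb P\Big(\sum\xi_{y_i}\le\lambda(\xi)\Big)=L^{-D}\!\int\mathbb P(\xi\ge u)\,\mathbf 1\Big\{\sum u_i\le\lambda(u)\Big\}du\le L^{-D}\!\int\mathbb P\Big(\sum u_i\le\lambda(\xi)\Big)du=\frac{\mathbb E\lambda^D}{L^DD!}.$$
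By (2), the endpoints of all paths of length $D$ from $y$ have total weight at most $(L/s)^DW(y)$. Summing over $D$ and $y$ gives the second term. The same argument for paths from $x_1$ gives the first. ∎

*Proof of Theorem 2.* Take $a=1/2$, so that $s=L/2$. Use Lemma 3 with $r=1/2$ and $\sigma=1/20$. Jensen's inequality gives $\mathbb E_t^xe^{2T_L/L}\le C^{4/L}e^{1/5}\le3/2$ for large $L$.

Since $\beta=0$, Lemma 4 gives $\mathbb EW(t+1)\le1+\frac34\mathbb E\mathcal W_t/t$. By induction, $\mathbb EW(v)\le4$ for all $v$. A non-founder $v$ has at most $2(W(v)-1)$ friends who are not founders. ∎

## Appendix C. How fast does the search proceed?

From now on $0<\gamma<1/2$. The constants $c,C$ may change from line to line, but never depend on $L$, $t$ or the seed. *Eventually* means almost surely for all large $t$, with $L$ fixed and sufficiently large.

**Lemma 5.** There are $z>\gamma$ and $\delta\in(0,1/2)$, depending only on $\gamma$, such that eventually
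$$\mathbb P_t^x\big(|B_j|<(zj+1)L\big)\le Ce^{-cj}\qquad\text{for all }x\text{ and all }j\le\delta L .$$

*Proof.* **Step 1: links to strangers barely overlap.** Let $N^\circ(v)$ be the friends whom a non-founder $v$ met as strangers. Call $v$ *open* if $|N^\circ(v)|\ge\gamma L/2$ and no older agent has two members of $N^\circ(v)$ as friends. The sets $N^\circ$ of two open agents share at most one element.

Suppose that $q\le\gamma L/4+1$ open agents each have at least $\gamma L/4$ members of $N^\circ$ in a set $A$. Then
$$|A|\ge q\gamma L/4-q(q-1)/2\ge q\gamma L/8.\tag{6}$$

Call an open agent $v$ *very open* if at least $\gamma L/4$ members of $N^\circ(v)$ are open. At most $tL^2$ pairs of agents lie in a common friend list. So a newcomer fails to be open with conditional probability at most $e^{-cL}+o(1)$. The martingale strong law gives the same bound on the fraction of agents who are not open. By Markov's inequality, a newcomer then fails to be very open with probability at most $Ce^{-cL}+o(1)$. Eventually, at least three quarters of all agents are very open.

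Each step thus jumps to a new very open agent with conditional probability at least $\gamma/2$. Let $O_j$ be the event that $S_j$ contains at least $\gamma j/4$ very open agents. It fails with probability at most $Ce^{-cj}$. On $O_j$, (6) shows that $B_j$ contains at least $c_1jL$ open agents, where $c_1=\gamma^2/32$. Put $c_2=c_1\gamma/64$.

**Step 2: small sets receive few links.** We claim that, for small $\delta$, eventually every set $A\subset[t]$ with $|A|\le2\delta L^2$ receives at most $c_2Lt$ links.

For a newcomer born at a late date and for $j\ge c_2L/4$, Step 1 gives
$$\mathbb P(x_{j+1}\in A)\le Ce^{-cj}+\frac{|A|}{c_1jL-j}+o(1).$$
For small $\delta$, her conditional expected number of links into $A$ is therefore at most $c_2L/2$. This holds from a date that does not depend on $A$.

For fixed $A$, Azuma's inequality shows that the number of links up to date $t$ exceeds its compensator by $c_2Lt/4$ with probability at most $e^{-ct}$. There are at most $(t+1)^{L^2}$ sets $A$. The Borel–Cantelli lemma proves the claim.

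**Step 3: the drift of $|B_j|$.** Let $j\le\delta L$, so that $|B_j|\le2jL\le2\delta L^2$. By Step 2, jumps contribute at least $\gamma(1-c_2)L$ to the conditional mean of $|B_{j+1}|-|B_j|$.

For small $\delta$, (6) shows that fewer than $\lceil17j/\gamma\rceil$ open agents have at least $\gamma L/4$ members of $N^\circ$ in $B_j$. So on $O_j$, at least $c_1jL/2$ members of $B_j$ have at least $\gamma L/4$ friends outside $B_j$. They lie in $F_j$, which has size at most $jL$. A step is not a jump with probability at least $1/2$. Such steps therefore contribute at least $\frac12\cdot\frac{c_1}2\cdot\frac{\gamma L}4=4c_2L$.

The drift is thus at least $(\gamma+3c_2)L$ on $O_j$. Except with probability $Ce^{-cj}$, the event $O_i$ holds for all $c_2j\le i<j$. The increments lie in $[0,2L]$, and $(1-c_2)(\gamma+3c_2)\ge\gamma+2c_2$. Azuma's inequality gives the lemma with $z=\gamma+c_2$. ∎

**Lemma 6.** There are $r\in(\beta,1)$, $\alpha<1$ and $\varepsilon_1>0$, depending only on $\gamma$, such that for an $\varepsilon_1$-diverse seed, eventually, for all $x$,
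$$\mathbb E_t^xe^{r\lambda_k}\le C(L/k)^\alpha\quad(1\le k<L),\qquad\mathbb E_t^x\lambda_k\le C(L-k)/L\quad(k\ge L/2).$$
In particular, $\langle e^{r\lambda}\rangle\le C$.

*Proof.* Since $z>\gamma$, we can choose $r\in(\beta,1)$ and $\alpha$ with $(1-\gamma)r/z<\alpha<1$. Put $J=\lfloor\delta L\rfloor$, and call $j$ *bad* if $|B_j|<(zj+1)L$.

Apply Lemma 3 with an exponent in $(r,1)$ and a sufficiently small $\sigma$. This fixes $\varepsilon_1$. Hölder's inequality and Lemma 5 give
$$\mathbb E_t^x[e^{rT_{j+1}};\,j\text{ bad}]\le Ce^{-cj}\quad(j\le J),\qquad\mathbb E_t^x[e^{rT_L};\,J\text{ bad}]\le C.\tag{7}$$

Fix an integer $j_0>2/z$. Let $\ell$ be the largest bad index in $(j_0,J]$, or $j_0$ if there is none. If $\ell=j<J$, then $m_i\ge z\min(i,J)$ for all $i>j$. Hence
$$\lambda_k\le T_{j+1}+\sum_{i=\max(k,j+1)}^{L-1}\frac{I_i\mathcal E_i}{z\min(i,J)}.$$
Given the search up to $x_{j+1}$, the exponential moment of order $r$ of this sum is at most
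$$\prod_{i=\max(k,j+1)}^{L-1}\Big(1+\frac{(1-\gamma+o(1))\,r}{z\min(i,J)-r}\Big)\le C(L/k)^\alpha .$$
Sum over the values of $\ell$, using Lemma 3 for $\ell=j_0$ and (7) otherwise. This proves the first bound.

For the second, let $i\ge J$. Then $m_i\ge zJ$ unless $J$ is bad, which has probability at most $Ce^{-cJ}$. In every case $m_i\ge1/2$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

Assume that the seed is $\varepsilon_1$-diverse. Since $m_i\le i$,
$$\lambda_k\ge\lambda_k^\circ:=\sum_{i=k}^{L-1}\frac{(1-\chi_i)\mathcal E_i}i .$$
Define the *slowdown* $\Delta_t=\langle\lambda-\lambda^\circ\rangle$. By Lemma 6, eventually $0\le\Delta_t\le C$.

The law of $\lambda^\circ$ does not depend on the network. If $L\to\infty$ with $k/L\to y>0$, then $\lambda_k^\circ\to(1-\gamma)\log(1/y)$ in probability. Fix $s\in(1/r,1/\beta)$. Lemma 6 supplies uniform integrability, so as $L\to\infty$,
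$$\frac{\langle(\lambda^\circ)^D\rangle}{D!}\to\pi_D:=\gamma(1-\gamma)^D,\qquad s\langle e^{\lambda^\circ/s}\rangle\to\kappa:=\frac{\gamma s^2}{s-1+\gamma}.\tag{8}$$
Since $1<s<1/\beta$, we have $\kappa<1$. Put $b=(1-\kappa)/4$, and use the Katz weight with $a=s/L$.

**Lemma 7.** *(Paths that avoid the founders)* There is $K>0$, depending only on $\gamma$, such that eventually
$$\mathbb E[W(t+1)\mid\mathcal G^t]\le1+(1-3b+K\Delta_t)\,\mathcal W_t/t .$$

*Proof.* Splitting according to whether $\lambda\le R$ gives
$$s\langle e^{\lambda/s}\rangle\le s\langle e^{\lambda^\circ/s}\rangle+e^{R/s}\Delta_t+Ce^{-(r-1/s)R}.$$
Choose $R$ so that the last term is at most $b/2$, and put $K=e^{R/s}$. By Lemma 6 with $k=1$, we have $a\max_x\mathbb E_t^xe^{T_L/s}\le CL^{\alpha-1}$. The result follows from Lemma 4 and (8), because $1-3b=\kappa+b$. ∎

We now define the second weight. For integers $H$ and $q$, put $\varphi(h)=1-\beta^{H+1-h}$. This function decreases, vanishes at $H+1$, and is at least $1-\beta$ for $h\le H$. Since $\sum_D\pi_D\beta^{D-1}=1$, we have $\sum_D\pi_D\varphi(h+1-D)=\varphi(h)$. Hence, for $1\le h\le H$,
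$$\sum_{D\ge0}\pi_D\,\varphi\big(\max(1,h+1-D)\big)\ge\varphi(h)-\beta^H.\tag{9}$$

A *route* from $v$ is a path $v=v_1\to\dots\to v_h$ of non-founders, together with $j$ founders in $N(v_h)$. We require $1\le h\le H$ and $1\le j\le q$. Its *value* is $jL^{-h}\varphi(h)$. Let $V(v)$ be the largest value of a route from $v$, or zero if there is none. For $L\ge q$ we have $V\le1$. Put $\mathcal V_t=\sum_{v\le t}V(v)$.

Let $A$ be the set of agents within distance $H+2$ of a founder, and define $\rho_t$ and $f_t$ as in (1).

**Lemma 8.** *(Paths that lead to the founders)* For every $\eta>0$ and every sufficiently large $H$, there are $q$, $C'$ and $\varepsilon\in(0,\varepsilon_1]$ such that, for an $\varepsilon$-diverse seed, eventually
$$\mathbb E[V(t+1)\mid\mathcal G^t]\ge(1+\Delta_t-\eta-C'\rho_t)\,\mathcal V_t/t .$$

*Proof.* We choose constants in this order: a small $\eta_1$; then $H$ with $\beta^H\le\eta_1$ and $D_0\ge1$ with $\sum_{D>D_0}\pi_D\le\eta_1$; then $\Lambda$, $q$, $\varepsilon$, and finally $L$.

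**Step 1: the time available.** Put $Q=\lfloor\sqrt L\rfloor$ and $\mu_k=\min\big(\Lambda,(T_{L-Q}-T_k)_+\big)$. Lemma 6 gives $\langle|\mu-\min(\lambda,\Lambda)|\rangle\le C/\sqrt L$.

Combine this with $\langle e^{r\lambda}\rangle\le C$ and (8). For large $\Lambda$ and then large $L$, every $D\le D_0$ satisfies
$$\langle\mu^D\rangle/D!\ge\pi_D+\Delta_t\mathbf 1\{D=1\}-\eta_1/(D_0+1).$$
Define $\Psi_h(u)=\sum_{D\ge0}\varphi(\max(1,h+1-D))\,u^D/D!$, so that $0\le\Psi_h(u)\le e^u$. By (9),
$$\langle\Psi_h(\mu)\rangle\ge\varphi(h)(1+\Delta_t)-3\eta_1.\tag{10}$$

**Step 2: inserting one jump.** Let $\Omega$ be the event that no $x_i$ is within distance $H+1$ of a founder. For large $t$, it fails with probability at most $2\rho_t$.

Consider the event that none of $x_1,\dots,x_k$ is within that distance, $\chi_k=1$ and $V(U_{x_k})>0$. These events are disjoint for different $k$. So (5) gives
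$$\mathbb E_tV(t+1)\ge\frac Lt\sum_{y:\,V(y)>0}\langle\mathbf 1_\Omega V^{k,y}\rangle,\tag{11}$$
where $V^{k,y}$ is the newcomer's value in $\omega^{k,y}$.

Fix $y$ and a best route from $y$, with parameters $h,j$. Let $Y$ be the number of founders reached from $y$ in time less than $\mu_k$, using only the route, its $j$ final links, and links between founders. Define
$$g_D=jL^{D-h-1}\varphi(h+1-D)\,\mathbf 1\{\xi_{v_2}+\dots+\xi_{v_{D+1}}<\mu_k\}\quad(0\le D<h),$$
$$g_h=L^{-1}\varphi(1)\min(Y,q).$$
For $D=0$ the indicator is taken to be 1.

Let $Z$ be the number of agents within passage time $\Lambda$ of $y$ in $\omega$. Work on $\Omega\cap\{Z\le Q\}$. In $\omega^{k,y}$, the agent $y$ becomes a friend. If $\mu_k>0$, fewer than $(L-Q)+Q$ agents are reached before time $T_k+\mu_k$, so all of them become friends. Each $g_D$ is therefore a lower bound for $V^{k,y}$. Successive nonzero $g_D$ grow by a factor of at least $L/q$, and so
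$$V^{k,y}\ge(1-q/L)\sum_{D=0}^hg_D\qquad\text{on }\Omega\cap\{Z\le Q\}.\tag{12}$$

**Step 3: the event $Z>Q$ is negligible.** We have $g_D\le qL^{D-h-1}$. Moreover, $g_D>0$ requires $D$ specified clocks to be at most $\Lambda$, with at most $q$ choices of the last clock when $D=h$. Each choice has probability at most $(\Lambda/L)^D$.

Condition on those clocks. Any agent counted by $Z$ is reached within time $\Lambda$ from $y$ or from one of those $D$ agents, by a self-avoiding path that uses none of the conditioned clocks. Counting paths with $i$ links and any number of jumps bounds the conditional mean of $Z$ by
$$(D+1)\sum_{i\ge0}(1-\gamma)^{-i-1}\Lambda^i/i! .$$
Markov's inequality gives
$$\Big\langle\mathbf 1\{Z>Q\}\sum_Dg_D\Big\rangle\le C_1L^{-h-1}/Q,\tag{13}$$
where $C_1$ depends only on $\gamma,H,q,\Lambda$.

**Step 4: the main term.** Condition on the search in $\omega$, including its times and coins, and on $\Omega$. The search has inspected no clock of the route or of a founder, so these clocks are still independent exponentials. For $D<h$,
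$$\mathbb Eg_D\ge e^{-\Lambda/L}\,jL^{-h-1}\varphi(h+1-D)\,\mu_k^D/D! .$$

The time $u$ at which the route first reaches a founder has density at least $e^{-q\Lambda/L}jL^{-h}u^{h-1}/(h-1)!$ on $[0,\Lambda]$. When $i<q$ founders have been reached, diversity gives them at least $iL(1-q\varepsilon-1/L)$ unreached friends. Until it hits $q$, the number of founders reached therefore dominates a Yule process of rate $1-q\varepsilon-1/L$.

A Yule process of rate 1 has mean $e^v$ at time $v$. So for large $q$, small $\varepsilon$ and large $L$, we have $\mathbb E[\min(Y,q)\mid u]\ge(1-\eta_1)e^{\mu_k-u}$ whenever $u<\mu_k$. Since
$$\int_0^\mu\frac{u^{h-1}}{(h-1)!}e^{\mu-u}du=\sum_{D\ge h}\frac{\mu^D}{D!},$$
we obtain
$$\mathbb E\sum_Dg_D\ge(1-2\eta_1)\,jL^{-h-1}\Psi_h(\mu_k).\tag{14}$$

Combine (10) and (12)–(14), using $V(y)=jL^{-h}\varphi(h)$, $\varphi(h)\ge1-\beta$ and $\Psi_h(\mu_k)\le e^\Lambda$. For large $L$,
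$$L\langle\mathbf 1_\Omega V^{k,y}\rangle\ge\big(1+\Delta_t-C\eta_1-Ce^\Lambda\rho_t\big)V(y),$$
where $C$ depends only on $\gamma$. Take $C\eta_1<\eta/2$, substitute into (11), and absorb the factor $1+O(1/t)$. ∎

*Proof of Theorem 3.* Apply Lemma 8 with $\eta=b/(2K)$, and with $H$ so large that $2s^{-H}\le b$.

Agents outside $A$ have $W\ge s^H$, and all non-founders have $W\ge1$. Considering the cases $f_t\le1/2$ and $f_t>1/2$ gives $t/\mathcal W_t\le b+4f_t$ for large $t$. Each newcomer picks a founder first with probability $n_0/t$, so $\mathcal V_t\to\infty$ almost surely.

Put
$$u_t=\frac{\mathbb E[W(t+1)\mid\mathcal G^t]}{1+\mathcal W_t},\qquad u_t'=\frac{\mathbb E[V(t+1)\mid\mathcal G^t]}{2+\mathcal V_t}.$$
The processes
$$(1+\mathcal W_n)\exp\Big(-\sum_{t<n}u_t\Big)\qquad\text{and}\qquad(1+\mathcal V_n)^{-1}\exp\Big(\sum_{t<n}u_t'\Big)$$
are nonnegative supermartingales, the second because $V\le1$. Both are therefore almost surely bounded.

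Since $\mathcal W_n\ge n-n_0$ and $\mathcal V_n\le n$, it follows that $\sum_{t<n}u_t\ge\log n-O(1)$ and $\sum_{t<n}u'_t\le\log n+O(1)$. By Lemmas 7 and 8, eventually
$$tu_t\le1-2b+K\Delta_t+4f_t,\qquad tu_t'\ge1+\Delta_t-2\eta-C'\rho_t .$$
Hence
$$2b\log n\le K\sum_{t<n}\frac{\Delta_t}t+4\sum_{t<n}\frac{f_t}t+O(1),\qquad\sum_{t<n}\frac{\Delta_t}t\le2\eta\log n+C'\sum_{t<n}\frac{\rho_t}t+O(1).$$
Eliminating $\Delta_t$ and using (1) gives $\underline d(A)\ge b/(KC'+4)$ almost surely. Lemma 1, with $R$ the whole seed, gives condensation. For a strongly connected seed, apply it with $R=\{i\}$ and $h=H+2+n_0$. ∎

*Proof of Corollary 1.* Condition on the sequence of types. The type-$\theta$ agents form a separate network, and meetings with other types create no links. Almost surely, the fraction of type $\theta$ among a newcomer's strangers tends to $p_\theta$, uniformly over her search.

Each friend list therefore has, up to a uniform factor $1+o(1)$, the probability it has in Section II with $\gamma$ replaced by
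$$\gamma_\theta=\frac{\gamma p_\theta}{\gamma p_\theta+1-\gamma}.$$
For $\gamma=0$ the laws are equal, and Theorem 1 applies. Otherwise $\gamma_\theta<1/2$ exactly when $\gamma<1/(1+p_\theta)$. The proof of Theorem 3 uses the law of a friend list only up to such a factor, so it applies as well. Finally, the $n$th agent of type $\theta$ is born at date $(1+o(1))n/p_\theta$, so positive lower logarithmic density is preserved. ∎
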